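\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of mean-square stability for the modified equation of stochastic coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The qualitative behaviour of stochastic coordinate descent can be studied through a modified stochastic differential equation. Di Giovacchino, Higham and Zygalakis obtained an exponential mean-square bound for this equation. We derive their bound from a scalar variance identity, It\^o's formula and Fatou's lemma, with no covariance matrix calculation, a priori moment estimate or Gronwall inequality. We also correct a sign in the stated rate and determine exactly when convergence persists at the endpoint of their stepsize range.
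\end{abstract}

\section{Introduction}

Modified equations allow stochastic optimization methods to be studied with the tools of stochastic differential equations (SDEs); see, for example, \cite{BDE24,DHZ23,LTE19}. Our subject is the main result of Di Giovacchino, Higham and Zygalakis \cite[Theorem~4.8]{DHZ23}, on mean-square stability of the modified SDE for stochastic coordinate descent.\footnote{Numbering and comments refer to the arXiv version of September 2023. We have not compared it with the journal version.} Their proof, the only one we know of, computes the covariance matrix of the noise, applies It\^o's formula to the squared error, treats the stochastic integral as a true martingale, and finishes with Gronwall's inequality. Lyapunov arguments for related SDEs appear in \cite{BDE24,LN24,SP24}.

We keep the It\^o calculation of \cite{DHZ23} and remove the other three steps. The noise enters only through the mean squared length of the gradient estimator, and the exponentially weighted squared error is nonnegative with nonpositive drift, so Fatou's lemma applies directly. Neither tool is new. The variance identity is standard for random sparsification \cite{AS20,KFJ18}, and weighting and stopping a Lyapunov function is a classical device in stochastic stability \cite{K12,M07}.

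This note contributes
\begin{itemize}
\item Theorem~\ref{thm:main}: a short, complete proof of the bound, with the hypotheses of \cite{DHZ23} and the rate derived there, for every stepsize, and
\item Proposition~\ref{prop:crit}: a sharper rate, which settles the critical stepsize. This case is included in the statement of \cite[Theorem~4.8]{DHZ23} but is not reached by its proof.
\end{itemize}

Section~\ref{sec:pre} sets out the algorithm and its modified equation. Section~\ref{sec:main} proves the theorem and then treats an exactly solvable example and the critical stepsize. Section~\ref{sec:disc} contains some closing comments.

\section{Preliminaries}\label{sec:pre}

\subsection{Stochastic Coordinate Descent}

Let $F:\mathbb{R}^d\to\mathbb{R}$ be twice differentiable, with Hessian $\nabla\nabla F$. We write $\norm{\cdot}$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis. Stochastic coordinate descent with stepsize $h>0$ is the iteration
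\begin{equation}\label{eq:est}
x_{n+1}=x_n-h\widehat{\nabla}F(x_n,w_n),\qquad
\widehat{\nabla}F(x,w)=d\,\frac{\partial F}{\partial x_w}(x)\,e_w,
\end{equation}
where the indices are independent and uniform on $\{1,\dots,d\}$. Averaging over $w$ gives $\E\widehat{\nabla}F(x,w)=\nabla F(x)$.

\subsection{The Modified Equation}

Let $\Sigma(x)$ be the covariance matrix of $\widehat{\nabla}F(x,w)$. The modified equation of \cite{DHZ23} has drift $-\nabla(F+\frac h4\norm{\nabla F}^2)$ and reads
\begin{equation}\label{eq:mod}
dX=-\Big(\nabla F(X)+\frac h2\nabla\nabla F(X)\nabla F(X)\Big)dt+\sqrt{h\Sigma(X)}\,dW,
\end{equation}
with $W$ a standard $d$-dimensional Brownian motion. The results below apply to every solution, weak or strong, so uniqueness plays no role.

\section{Mean-Square Stability for Stochastic Coordinate Descent}\label{sec:main}

We work under the three hypotheses of \cite{DHZ23}. In each, the constant is positive and $x,y\in\mathbb{R}^d$ are arbitrary.

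\begin{ass}\label{as:L}
$\norm{\nabla F(x)-\nabla F(y)}\le L\norm{x-y}$.
\end{ass}
\begin{ass}\label{as:mu}
$\langle x-y,\nabla F(x)-\nabla F(y)\rangle\ge\mu\norm{x-y}^2$.
\end{ass}
\begin{ass}\label{as:K}
$\langle x-y,\nabla\nabla F(x)\nabla F(x)-\nabla\nabla F(y)\nabla F(y)\rangle\ge K\norm{x-y}^2$.
\end{ass}

By Assumption~\ref{as:mu}, $F$ has a unique minimizer $X_\star$, and $\nabla F(X_\star)=0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:L}--\ref{as:K} hold, let $h>0$, and let $X$ solve \eqref{eq:mod} with $X(0)$ deterministic. Then, for all $t\ge0$,
\begin{equation}\label{eq:bound}
\E\norm{X(t)-X_\star}^2\le e^{-\alpha t}\norm{X(0)-X_\star}^2,
\qquad \alpha=2\mu+hK-h(d-1)L^2 .
\end{equation}
In particular, $\E\norm{X(t)-X_\star}^2\to0$ as $t\to\infty$ whenever $h\big((d-1)L^2-K\big)<2\mu$.
\end{theorem}

\begin{proof}
Translate so that $X_\star=0$, and write $g=\nabla F(x)$. The estimator in \eqref{eq:est} has mean $g$ and squared length $d^2g_w^2$, so its total variance is
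\begin{equation}\label{eq:trace}
\Tr\Sigma(x)=\E[d^2g_w^2]-\norm{g}^2=(d-1)\norm{g}^2 .
\end{equation}
The It\^o drift of $\norm{X}^2$ at $X=x$ is therefore
\begin{equation}\label{eq:drift}
D(x)=-2\langle x,g\rangle-h\langle x,\nabla\nabla F(x)g\rangle+h(d-1)\norm{g}^2\le-\alpha\norm{x}^2,
\end{equation}
where each term is bounded by one of the assumptions with $y=0$. Hence $Z(t)=e^{\alpha t}\norm{X(t)}^2$ has nonpositive drift, and $Z\le Z(0)+M$ for a local martingale $M$ with $M(0)=0$. Take localizing stopping times $\tau_n\uparrow\infty$, so that $\E M(t\wedge\tau_n)=0$. Since $Z\ge0$, Fatou's lemma gives
\[
\E Z(t)\le\liminf_{n\to\infty}\E Z(t\wedge\tau_n)\le Z(0).
\]
This is \eqref{eq:bound}, and the stepsize condition says that $\alpha>0$.
\end{proof}

\begin{remark}
Identity \eqref{eq:trace} replaces \cite[Proposition~4.3]{DHZ23} and the trace calculation based on it. The argument in \cite{DHZ23} also needs the unstopped stochastic integral to have mean zero. Its integrand grows quadratically in $X$, so the usual justification is a separate fourth-moment estimate. The proof above uses only that an It\^o integral is a local martingale, and finiteness of the second moment is part of the conclusion.
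\end{remark}

\begin{remark}\label{rem:diff}
The rate in \eqref{eq:bound} is the one obtained at the end of the proof in \cite{DHZ23}. The statement there prints $2\mu-hK+h(d-1)L^2$ instead, and it also asserts convergence at $h=2\mu/((d-1)L^2-K)$, where $\alpha=0$. Section~\ref{sec:ex} shows that neither of these can hold in general. Section~\ref{sec:crit} proves the endpoint assertion in every case where it is true.
\end{remark}

\begin{remark}
The same proof applies, with $\omega$ in place of $d-1$, whenever $\Tr\Sigma\le\omega\norm{\nabla F}^2$. If the estimator in \eqref{eq:est} is averaged over $m$ indices sampled with replacement, independence gives $\omega=(d-1)/m$. Without replacement, the average has mean squared length $(d/m)\norm{\nabla F}^2$, so $\omega=d/m-1$.
\end{remark}

\begin{remark}
Existence of a solution is presupposed in \cite{DHZ23}. It follows from Skorokhod's theorem, by which an SDE with continuous coefficients of at most linear growth has a global weak solution \cite[Chapter~IV, Section~2]{IW89}. Here Assumption~\ref{as:L} and \eqref{eq:trace} give linear growth, and $\sqrt{\Sigma}$ is continuous. The drift is continuous because it is minus the gradient of a differentiable convex function, by Assumptions~\ref{as:mu} and~\ref{as:K}.
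\end{remark}

\subsection{Application to an Isotropic Quadratic}\label{sec:ex}

Let $F(x)=\frac L2\norm{x}^2$. Then $D(x)=-\gamma\norm{x}^2$ exactly, with $\gamma=2L-h(d-2)L^2$. Thus $Z(t)=e^{\gamma t}\norm{X(t)}^2$ satisfies
\[
dZ=Z\,\langle\theta,dW\rangle,\qquad \theta=\frac{2\sqrt{h\Sigma(X)}\,X}{\norm{X}^2},
\]
where we set $\theta=0$ if $X=0$. By \eqref{eq:trace}, $\norm{\theta}^2\le4h(d-1)L^2$. A stochastic exponential with bounded integrand has mean one, so
\begin{equation}\label{eq:exact}
\E\norm{X(t)}^2=e^{-\gamma t}\norm{X(0)}^2 .
\end{equation}
Similar second-moment formulas for quadratics under random sparsification are given in \cite{CIPL25}.

The assumptions hold with $\mu=L$ and $K=L^2$. For these constants $\gamma=\alpha$, so \eqref{eq:bound} is an equality. Now take $d=3$, $L=\mu=K=1$ and $X(0)\ne0$. The true rate is $2-h$, whereas the printed formula in Remark~\ref{rem:diff} gives $2+h$. At the endpoint $h=2$ the second moment is constant.

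\subsection{Application to the Critical Stepsize}\label{sec:crit}

The isotropic quadratic turns out to be the only obstruction at the endpoint. To show this we average the Hessian along a segment, as in the classical analysis of gradient descent \cite[Chapter~1]{P87}.

\begin{proposition}\label{prop:crit}
Under the hypotheses of Theorem~\ref{thm:main}, the bound \eqref{eq:bound} holds with $\alpha$ replaced by
\[
\beta=\alpha+\min_{\mu\le\lambda\le L}\big\{2(\lambda-\mu)+h(d-1)(L^2-\lambda^2)\big\}\ge\alpha .
\]
If $\alpha=0$, then $\E\norm{X(t)-X_\star}^2\to0$ unless both $\mu=L$ and $K=L^2$. In that exceptional case the expectation is constant in time.
\end{proposition}

\begin{proof}
With $X_\star=0$ we have $\nabla F(x)=Ax$, where $A=\int_0^1\nabla\nabla F(sx)\,ds$ is symmetric with eigenvalues in $[\mu,L]$. Using Assumption~\ref{as:K} in \eqref{eq:drift} and then diagonalizing $A$, we get
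\[
D(x)\le-\big\langle x,\big(2A+hKI-h(d-1)A^2\big)x\big\rangle\le-\beta\norm{x}^2 .
\]
The proof of Theorem~\ref{thm:main} now applies with $\beta$ in place of $\alpha$.

Suppose $\alpha=0$, which forces $d\ge2$. If $\mu<L$, the two nonnegative terms in the minimum never vanish together, so $\beta>0$. If $\mu=L$, then $\nabla F(x)=Lx$, and Assumption~\ref{as:K} means $K\le L^2$. In this case \eqref{eq:exact} holds with $\gamma=\alpha+h(L^2-K)=h(L^2-K)$, which is positive if $K<L^2$ and zero if $K=L^2$.
\end{proof}

\section{Discussion}\label{sec:disc}

The stability theorem of \cite{DHZ23} rests on the pointwise inequality \eqref{eq:drift} and the nonnegativity of the squared error. The proof of Theorem~\ref{thm:main} uses the three assumptions only with one argument at the minimizer, and uses the sampling rule only through its total variance.

As in \cite{DHZ23}, the conclusions concern the modified SDE. Transferring them to the iteration \eqref{eq:est} over long times calls for weak error bounds that are uniform in time, such as those proved in \cite{BDE24} for Gaussian gradient noise.

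\end{document}
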